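# Fair Recommendation Histories: The Online Price of Approximate Fairness With and Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract** Edizel et al. call a recommendation matrix fair if a sensitive attribute cannot be predicted from its rows. Recommendations are issued repeatedly, however, and matrices that are each perfectly fair can together reveal the attribute. We require fairness of the whole history, from a post-processor that does not know the future and whose outputs may influence its later inputs.

Given $N$ users, a budget $\Delta$ and a slack $\gamma$, our algorithm spends $O(\Delta\log^2N/\gamma^2)$ per user over an unbounded number of rounds, in any metric and under arbitrary feedback. It reads no attribute. Yet for every attribute, the expected balanced error of the best predictor is at most $\gamma$ below the highest value attainable in hindsight at class-balanced average cost $\Delta$. Without feedback, expected cost $O(\Delta\log N/\gamma)$ suffices when cost counts changed lists or changed items. Both bounds are optimal up to constants, even for algorithms that know the attribute, when $\Delta\ge1$, $N$ is a power of two and $\sqrt{2/N}\le\gamma\le10^{-3}$. In this range, feedback squares the worst-case overhead of working online.

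**Keywords:** Algorithmic bias; Recommender systems; Fairness; Feedback loops; Online algorithms

## 1 Introduction

A recommender system learns from its users, and what it shows them affects what it learns next. Edizel, Bonchi, Hajian, Panisson and Tassa [7] took this loop as the motivation for FaiRecSys. They measure bias by how well the best predictor can recover a binary sensitive attribute from a user's recommendations. Their *price of fairness* is the least number of alterations that makes this predictor sufficiently inaccurate.

Their analysis treats one matrix and one binary attribute, and they leave open both larger domains and several simultaneous attributes. The loop itself also lies outside their model. A system in operation produces a sequence of matrices, each possibly depending on what was served before, and a user experiences the whole sequence. Keeping that sequence fair is a different problem from keeping each of its members fair.

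### 1.1 Motivating example

Consider four users, two items, and one recommendation per round.

| User | First $a$ rounds | All later rounds |
|---|---|---|
| man 1 | A | A |
| man 2 | B | B |
| woman 1 | A | B |
| woman 2 | B | A |

In every round each item goes to one man and one woman, so a round-by-round repair changes nothing. The histories nevertheless reveal gender exactly: the women are the users whose item changed.

In hindsight the repair is cheap. Exchanging the women's first $a$ recommendations gives perfect fairness at total cost $2a$, however long the system runs. But a post-processor that serves even the first round unchanged has lost this option. To stay perfectly fair it must give man 1 and woman 1 the same recommendations forever, at unbounded cost.

An online algorithm must therefore alter matrices that look fair, as insurance against the future. It cannot know how long the first phase will last, so we give it a budget $\Delta$ and ask it to match what that budget could have achieved in hindsight.

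### 1.2 Paper contributions and roadmap

We determine the cost of this insurance when a loss of $\gamma$ in balanced error is allowed.

- **With feedback**, cost $O(\Delta\log^2N/\gamma^2)$ per user suffices for all time, in every metric (Theorem 1). One algorithm, which never sees an attribute, protects every attribute in expectation. A deterministic version protects all attributes in the same run, with a slack that grows with the imbalance of the class sizes. This gives an approximate answer to both questions left open in [7].
- **Without feedback**, expected cost $O(\Delta\log N/\gamma)$ suffices for the two metrics of [7] (Theorem 2).
- **Perfect fairness** can be maintained at all times for a known binary attribute with equal classes. If it is attainable in hindsight at cost $\Delta$, then all but $\gamma N$ users pay $O(\Delta\log^4N/\gamma^2)$ (Theorem 3).
- **The first two bounds are tight** in $\Delta$, $N$ and $\gamma$, in the parameter range stated in the abstract (Theorem 4). This holds even for randomized algorithms that protect a single known attribute.

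These are worst-case results with unoptimized constants. They are informative when the hindsight budget is small relative to the number of rounds.

Section 2 reviews related work and Section 3 defines the problem. Section 4 presents the algorithms and Section 5 the lower bounds. Proofs are collected in Appendix A.

## 2 Related work

Predictability was proposed as a measure of bias by Feldman et al. [9] and applied to recommendations in [7]. Optimal transport gives repairs for a single release [11,19]. Dwork et al. [5] showed that Lipschitz mechanisms give approximate parity to groups that are close in earthmover distance; our fairness arguments use this principle. Dwork and Ilvento [6] showed that fairness can fail under composition.

Sequential releases have long been studied in data anonymization [18,17], and Erdogdu and Fawaz [8] treat them under a known probabilistic model. Acciaio et al. [1] compare distances between processes with and without a causality constraint; for total variation the sharp factor is $2T-1$ over $T$ rounds. Asi et al. [2] obtain regret polylogarithmic in $T$ and the number of experts for realizable private prediction, with utility proved against an oblivious adversary. These works address different objectives. We know of no earlier guarantee for the fairness of histories that compares with the hindsight optimum and is independent of the horizon.

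Our techniques are closest to low-diameter decompositions. We borrow exponential cut radii from Bartal [3] and the practice of charging a cut to its smaller side from expander decompositions [14]. For a single round, static decompositions already give a guarantee like that of Theorem 1. Under edge deletions, Chechik and Zhang [4] and Forster et al. [10] maintain clusters of small diameter; see [20] for recent tight bounds against an oblivious adversary and [16] for adaptive adversaries.

Those results control the current diameter of a cluster. We must control the distortion that a user accumulates over all of their successive clusters, using only irrevocable splits. Bounding it with the optimal loss is the main step of our upper bound; its telescoping sum resembles the be-the-leader argument [13]. The much simpler algorithm without feedback combines halving [15] with coordinate sampling [12].

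## 3 Problem statement

Let $U$ be a set of $N\ge2$ users, and let $\mathcal Y$ be a finite set of admissible rows with a metric $\mu$. In [7], $\mathcal Y$ consists of the binary vectors with $k$ ones, and $\mu$ is one of
$$\mu_1(\mathbf y,\mathbf z)=\mathbf 1[\mathbf y\ne\mathbf z],\qquad \mu_2(\mathbf y,\mathbf z)=\tfrac12\|\mathbf y-\mathbf z\|_1 .$$

**Definition 1** In round $t=1,2,\dots$, a *source* presents a matrix $C_t:U\to\mathcal Y$, and the *post-processor* irrevocably serves a matrix $C'_t:U\to\mathcal Y$. A source *without feedback* is a sequence fixed in advance. In a source *with feedback*, $C_t$ may be any function of $C'_1,\dots,C'_{t-1}$.

Write $C_{\le T}(u)=(C_1(u),\dots,C_T(u))$ for the history of $u$, and extend $\mu$ to histories by summing over rounds. The *cost* of $u$ up to time $T$ is $\mu(C_{\le T}(u),C'_{\le T}(u))$. We also set
$$D_T(u,v)=\mu(C_{\le T}(u),C_{\le T}(v)).$$
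This is a pseudometric on $U$, nondecreasing in $T$, with $D_0=0$.

An *attribute* $b$ divides $U$ into $\ell\ge2$ nonempty classes. Let $\pi_b$ be the distribution that picks a uniform class and then a uniform member of it. The *imbalance* of $b$ is $\kappa_b=N\max_u\pi_b(u)$, which equals 1 when the classes have equal sizes.

**Definition 2** A *repair* $Q$ for horizon $T$ assigns to each user a distribution $Q_u$ on $\mathcal Y^T$. Draw $u\sim\pi_b$ and $\mathbf y\sim Q_u$. The *balanced error* and the *cost* of $Q$ are
$$BER(Q,b)=\min_f\Pr[f(\mathbf y)\ne b(u)],\qquad \mathbb E\,\mu(C_{\le T}(u),\mathbf y),$$
where $f$ ranges over all predictors. Let $OPT_T(b,\Delta)$ be the largest balanced error of a repair of cost at most $\Delta$.

A sequence of matrices is a repair made of point masses. For one matrix and a binary attribute, $BER$ is the error of the memory-based predictor of [7], and the value $1/2$ means perfect fairness. The benchmark $OPT_T$ is evaluated on the inputs that actually occurred. It knows all of them, is tailored to $b$, and may use randomness hidden from the predictor.

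**Problem 1 (Online FRM)** Given $\Delta>0$ and $\gamma\in(0,1)$, post-process at the least possible cost per user so that, for every source and every $T$,
$$\mathbb E\,BER(C'_{\le T},b)\ \ge\ \mathbb E\,OPT_T(b,\Delta)-\gamma. \tag{1}$$

The expectations are over the post-processor's coins. The predictor on the left is chosen after those coins are known.

## 4 Analysis and algorithms

Our algorithms maintain a partition $\mathcal P$ of $U$ into *blocks*. Blocks may split but never merge, and all members of a block are served the same row. Let $BER(\mathcal P,b)$ be the balanced error of the best predictor that is told a user's block. The block after round $T$ determines the served history, so
$$BER(C'_{\le T},b)\ge BER(\mathcal P,b). \tag{2}$$

### 4.1 A sufficient condition for fairness

**Definition 3** A user $u$ is *$\rho$-exposed* at time $T$ if some user $v$ in another block has $D_T(u,v)\le\rho$.

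The block of an unexposed user can be recovered from any small alteration of that user's input history. Hence a cheap repair cannot hide much more than the partition does.

**Lemma 1** *Let $\rho>0$, and let $X$ be the set of $\rho$-exposed users at time $T$. For every attribute $b$,*
$$BER(\mathcal P,b)\ge OPT_T(b,\Delta)-\pi_b(X)-2\Delta/\rho .$$

It remains to keep few users exposed while keeping every user's cost low. Neither task refers to an attribute.

### 4.2 An algorithm for arbitrary feedback

Fix a scale $r>0$. For a block $K$ and $w\in K$, let $\mathrm{med}$ be the lower median of the values $D_t(w,u)$, $u\in K$. The two functions
$$z(u)=\pm\,\frac{D_t(w,u)-\mathrm{med}}{r}$$
are the *scores* of $K$ centered at $w$. Each is positive on at most half of $K$.

**Definition 4** A *violation* of $K$ at time $t$ is a score $z$ and a number $x>1$ such that
$$|\{u\in K:z(u)\ge x\}|>|K|\,e^{1-x}.$$

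**Algorithm 1**

1. Start with $\mathcal P=\{U\}$. In each round $t$, perform Steps 2 and 3.
2. While some block $K$ has a violation $(z,x)$:
   - draw a fresh $\xi\in(0,x]$ with density $e^\xi/(e^x-1)$;
   - split $K$ into $S=\{u\in K:z(u)\ge\xi\}$ and $K\setminus S$.
3. Serve each block $K$ the row $C_t(c)$, where $c\in K$ minimizes $\sum_{w\in K}\mu(C_t(c),C_t(w))$.

Every split satisfies
$$|K|e^{1-x}<|S|\le|K|/2, \tag{3}$$
so there are at most $N-1$ splits in the entire run. Only thresholds $x$ that are values of $z$ need testing. Each round therefore takes a number of distance evaluations and real arithmetic operations that is polynomial in $N$.

Given $0<\rho\le r$, say that a split *marks* the users $u\in K$ with $|z(u)-\xi|\le\rho/r$. The *deterministic version* of Algorithm 1 chooses $\xi\in(0,x]$ to minimize the number of users that the split marks, divided by $|S|$. This ratio is piecewise constant with $O(|K|)$ breakpoints.

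**Lemma 2** *Let $0<\rho\le r$. Under any source with feedback, each user is ever $\rho$-exposed with probability at most $17(\rho/r)\ln N$. In the deterministic version, at most $17(\rho/r)N\ln N$ users are ever $\rho$-exposed.*

A block without violations may have diameter of order $r\log N$, and a user's block may halve $\log_2N$ times. Multiplying these quantities would lose a logarithm. The next lemma avoids that loss.

**Lemma 3** *In both versions, on every run, each user's cost over all rounds is at most $68r\ln N$.*

**Theorem 1** *Let $\mu$ be any metric, and set $\rho=4\Delta/\gamma$ and $r=136\Delta\ln N/\gamma^2$. Under any source with feedback, both versions of Algorithm 1 cost each user at most $10^4\Delta\ln^2N/\gamma^2$ over all rounds. Moreover:*

*(a) The randomized version satisfies (1) for every fixed attribute and every $T$.*

*(b) The deterministic version satisfies $BER(C'_{\le T},b)\ge OPT_T(b,\Delta)-\kappa_b\gamma$ for all attributes $b$ and all $T$ simultaneously.*

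In part (b), each attribute is compared with its own best repair. Suppose that each of $b_1,\dots,b_m$ can separately be brought to balanced error $\varepsilon_i$ at cost $\Delta$. Then one online run achieves $\varepsilon_i-\kappa_{b_i}\gamma$ for every $i$. Its cost depends neither on $m$ nor on the numbers of classes.

### 4.3 The case of no feedback

Both $\mu_1$ and $\mu_2$ have the form
$$\mu(\mathbf y,\mathbf z)=\tfrac12\sum_\chi|\chi(\mathbf y)-\chi(\mathbf z)| \tag{4}$$
for a family of binary features $\chi$. For $\mu_2$ these are the coordinates. For $\mu_1$ they are the indicators of individual rows, and only rows present in the current matrix matter. Let $p=\min\{1,\gamma/(4\Delta)\}$.

**Algorithm 2**

1. Start with $\mathcal P=\{U\}$. In each round $t$, set all counters $e_t(u)$ to zero and perform Steps 2 and 3.
2. For each feature $\chi$ in turn:
   - in each block, find the majority value of $\chi(C_t(\cdot))$, breaking ties toward 0, and increment $e_t(u)$ for every member who disagrees with it;
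   - with probability $p$, split all blocks according to $\chi(C_t(\cdot))$.
3. Serve each block the row of a member with the smallest counter.

**Theorem 2** *For $\mu\in\{\mu_1,\mu_2\}$ and any source without feedback, Algorithm 2 satisfies (1) for every fixed attribute and every $T$. Each user's expected cost over all rounds is at most $4\Delta\log_2N/\gamma$.*

### 4.4 Perfect fairness

For two equal classes, the slack can be moved from fairness to utility. We simulate Algorithm 1 and restore balance after each split by reassigning users from its smaller side.

**Theorem 3** *Let $\mu$ be any metric and $b$ a known binary attribute with equal classes. Given $\Delta$ and $\gamma$, a deterministic online algorithm maintains $BER(C'_{\le T},b)=1/2$ for every $T$ and every source with feedback. Whenever $OPT_T(b,\Delta)=1/2$, all but $\gamma N$ users have cost $O(\Delta\log^4N/\gamma^2)$ up to time $T$.*

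## 5 Lower bounds

Let $N=2n$ with $n=2^L$, and let $b$ divide the users into $n$ men and $n$ women. Assume that $\mathcal Y$ contains two rows at distance 1, as it does for $\mu_1$ and $\mu_2$. A source with a finite horizon is *repairable* if, on every run, some sequence of matrices has balanced error $1/2$ and cost at most $\Delta$.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $\Delta\ge1$ and $n^{-1/2}\le\gamma\le10^{-3}$. Consider an online post-processor, which may be randomized and may know $b$. Suppose that on every repairable source of a given type, its expected final balanced error is at least $1/2-\gamma$ and its expected average cost per user is at most $R$.*

*(a) For sources with feedback, $R\ge c\Delta\log^2N/\gamma^2$.*

*(b) For sources without feedback, $R\ge c\Delta\log N/\gamma$.*

Against a deterministic post-processor, a source with feedback produces one fixed sequence. Thus (a) applies to deterministic algorithms even without feedback.

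In both constructions, the users lie on a line that is revealed at successively finer resolutions. To keep its cost low, the algorithm must cut the line at many resolutions. A source with feedback observes the cuts and preserves pairs of similar users that they separate, so the damage from different resolutions adds up.

## 6 Conclusions

Approximate fairness of entire recommendation histories can be maintained at a cost that depends on the hindsight budget and not otherwise on the number of rounds. For the metrics of [7], in the range of Theorem 4, the optimal overhead is $\Theta(\log N/\gamma)$ without feedback and $\Theta(\log^2N/\gamma^2)$ with it. In the worst case, protecting every attribute in expectation costs only a constant factor more than protecting a single known one.

We have not determined whether Theorem 2 extends to all metrics, or whether the exponent 4 in Theorem 3 is necessary. The behavior of the algorithms on real data also remains to be studied.

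## A Proofs

### A.1 Proof of Lemma 1

For $\mathbf y\in\mathcal Y^T$, consider the users $u\notin X$ with $\mu(C_{\le T}(u),\mathbf y)\le\rho/2$. Any two of them are within distance $\rho$, so they share a block. Let $g(\mathbf y)$ be that block, or an arbitrary block if there is no such user.

Let $Q$ have cost at most $\Delta$, and draw $u\sim\pi_b$ and $\mathbf y\sim Q_u$. By Markov's inequality, $g(\mathbf y)$ differs from the block of $u$ with probability at most $\pi_b(X)+2\Delta/\rho$. Composing the best predictor on blocks with $g$ gives
$$BER(Q,b)\le BER(\mathcal P,b)+\pi_b(X)+2\Delta/\rho .$$
Maximizing over $Q$ proves the claim. □

### A.2 Proof of Lemma 2

Put $\delta=\rho/r\le1$. Suppose that $u$ is exposed at time $T$, with witness $v$. The split that separated them occurred in a round $t\le T$, and its score satisfies $|z(u)-z(v)|\le D_t(u,v)/r\le\delta$. Since $\xi$ lies between these two values, the split marked $u$. It therefore suffices to count marks.

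Condition on everything preceding the choice of $\xi$ in a split of $K$. Fix $u\in K$, and let $\bar z$ be the point of $[0,x]$ closest to $z(u)$. Then
$$\Pr[u\in S]=\frac{e^{\bar z}-1}{e^x-1}.$$
The values of $\xi$ that mark $u$ form an interval of length at most $2\delta$, and none exceeds $\bar z+\delta$. Also, $1/(e^x-1)\le e^{1-x}<|S|/|K|$ for every outcome, by $x>1$ and (3). Hence
$$\Pr[\text{the split marks }u]\le2e\delta\,\frac{e^{\bar z}}{e^x-1}\le2e\delta\;\mathbb E\Big[\mathbf 1[u\in S]+\frac{|S|}{|K|}\Big]. \tag{5}$$

Let $K'$ be the new block of $u$. If $u\in S$, the bracket in (5) is at most $3/2$, while $\ln(|K|/|K'|)\ge\ln2$. If $u\notin S$, the bracket is at most $\ln(|K|/|K'|)$. In either case it is at most $3\ln(|K|/|K'|)$.

On every run, these logarithms sum to at most $\ln N$ over the splits of $u$'s block. Summing (5), the expected number of marks on $u$ is at most $6e\delta\ln N\le17\delta\ln N$. Since (5) is conditional on the entire past, feedback does not affect this bound.

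For the deterministic version, sum (5) over $u\in K$. The expected number of marked users is at most $4e\delta\,\mathbb E|S|$, so the minimizing $\xi$ marks at most $4e\delta|S|$ users. By (3), each user belongs to $S$ at most $\log_2N$ times. The total is at most $4e\delta N\log_2N\le17\delta N\ln N$. □

### A.3 Proof of Lemma 3

Write $\operatorname{avg}_A$ for the average over a set $A$. We use two observations.

First, let $K$ have no violation at time $t$, let $z$ be one of its scores, and let $\emptyset\ne A\subseteq K$. At most $|K|e^{1-x}$ members have $z\ge x$; this is trivial for $0\le x\le1$. Thus
$$\operatorname{avg}_Az\le\int_0^\infty\min\Big\{1,\frac{|K|}{|A|}e^{1-x}\Big\}\,dx=2+\ln\frac{|K|}{|A|}.$$
For $u\in K$, apply this bound to the two scores centered at $u$, taking the positive sign on $K$ and the negative sign on $A$. Adding gives
$$\operatorname{avg}_KD_t(u,\cdot)-\operatorname{avg}_AD_t(u,\cdot)\le r\Big(4+\ln\frac{|K|}{|A|}\Big). \tag{6}$$

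Second, put $d_t=D_t-D_{t-1}$, the distance in round $t$ alone. Let $c$ be the member of $K$ chosen in Step 3, let $u\in K$, and let $A\subseteq K$ satisfy $|A|\ge\frac23|K|$. The choice of $c$ and the triangle inequality give
$$0\ge\sum_{w\in K}\big(d_t(c,w)-d_t(u,w)\big)\ge\big(|A|-|K\setminus A|\big)d_t(c,u)-2\sum_{w\in A}d_t(u,w).$$
Since $|K\setminus A|\le|A|/2$, we obtain
$$d_t(c,u)\le4\operatorname{avg}_Ad_t(u,\cdot). \tag{7}$$

Now fix $u$ and $T$, and let $K_t$ be the block of $u$ in Step 3 of round $t$. Set $t_0=0$. Let $t_i$ be the last round $t\le T$ with $|K_t|\ge\frac23|K_{t_{i-1}+1}|$, and continue until $t_s=T$. The sizes at the starts of these periods decrease by a factor of at least $3/2$, so $s\le1+\log_{3/2}N\le4\ln N$.

Put $A_i=K_{t_i}$ for $i\le s$, and $A_{s+1}=\{u\}$. In each round $t\in(t_{i-1},t_i]$, inequality (7) applies with $A=A_i$. The cost of $u$ is therefore at most
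$$4\sum_{i=1}^s\operatorname{avg}_{A_i}\big(D_{t_i}-D_{t_{i-1}}\big)(u,\cdot)=4\sum_{i=1}^s\Big(\operatorname{avg}_{A_i}D_{t_i}(u,\cdot)-\operatorname{avg}_{A_{i+1}}D_{t_i}(u,\cdot)\Big),$$
where the equality uses $D_0=0$ and $D_T(u,u)=0$.

The block $A_i$ has no violation at time $t_i$, and it contains $A_{i+1}$. By (6), the last expression is at most $4r(4s+\ln N)\le68r\ln N$. □

### A.4 Proof of Theorem 1

The cost bound follows from Lemma 3, since $68\cdot136<10^4$. The parameters satisfy $\rho\le r$ and
$$17(\rho/r)\ln N=2\Delta/\rho=\gamma/2.$$
By Lemma 2, $\mathbb E\,\pi_b(X)\le\gamma/2$ in the randomized version, and $\pi_b(X)\le\kappa_b\gamma/2$ in the deterministic version. Lemma 1 holds on every run and $\kappa_b\ge1$, so both claims hold for $BER(\mathcal P,b)$. Inequality (2) completes the proof. □

### A.5 Proof of Theorem 2

If $p=1$, the members of each block have identical rows in Step 3, and the cost is zero. Suppose that $p=\gamma/(4\Delta)$.

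Two users who share a block at the end of round $t$ were compared with the same majority values throughout that round. By (4), their rows are at distance at most $(e_t(u)+e_t(v))/2$. Hence $u$ pays at most $e_t(u)$. Each increment of $u$'s counter is followed, with conditional probability $p$, by a split that at least halves its block. This can happen at most $\log_2N$ times, so $p\,\mathbb E\sum_te_t(u)\le\log_2N$. This proves the cost bound.

For fairness, let $Q$ attain $OPT_T(b,\Delta)$. As there is no feedback, neither $Q$ nor $D_T$ depends on the algorithm's coins. By (4) and a union bound, fixed users $u,v$ are separated by time $T$ with probability at most $2pD_T(u,v)$.

Draw $u\sim\pi_b$ and $\mathbf y\sim Q_u$. Then draw $v$ afresh from the conditional distribution of $u$ given $\mathbf y$. The pairs $(u,\mathbf y)$ and $(v,\mathbf y)$ have the same law, so $\mathbb E D_T(u,v)\le2\Delta$.

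For a fixed partition $\mathcal P$, applying its best predictor to the block of $v$ is a randomized way of predicting $b(u)$ from $\mathbf y$. Randomization cannot improve on the best predictor, so
$$BER(Q,b)\le BER(\mathcal P,b)+\Pr[\mathcal P\text{ separates }u,v].$$
The last term has expectation at most $4p\Delta\le\gamma$. Now apply (2). □

### A.6 Proof of Theorem 3

Call the two classes men and women. Simulate the deterministic version of Algorithm 1 on all users, with slack $\gamma'=\gamma/\log_2N$.

Each simulated block $K$ has an *audience*, to which its row is served. The audience consists of *residents*, who belong to $K$, and *guests*. Let $\sigma(K)$ be the number of resident men minus the number of resident women. We maintain that $K$ has exactly $|\sigma(K)|$ guests, all of the gender that its residents lack. Initially everyone is a resident.

When $K$ splits into $S$ and $S'=K\setminus S$, its residents go to their own sides. Then:

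- If $\sigma(S)\sigma(S')\ge0$, divide the old guests according to the two deficits, and put $q=0$.
- Otherwise, put $q=\min\{|\sigma(S)|,|\sigma(S')|\}$. Turn $q$ residents of the majority gender of $S$ into guests of $S'$. One audience is now balanced, and the old guests exactly balance the other.

Audiences only split and are always balanced. Every served history is therefore held by equally many men and women, and the balanced error is $1/2$.

Suppose that $OPT_T(b,\Delta)=1/2$. By A.4, the simulated partition at time $T$ satisfies
$$\frac1N\sum_K\min\{\text{men in }K,\ \text{women in }K\}=BER(\mathcal P,b)\ge\frac12-\gamma'.$$
We can thus match men to women inside these blocks, leaving at most $\gamma'N$ men unmatched. No simulated split up to time $T$ separates a matched pair.

Call a resident *single* if they have no partner who is also a resident. Let $\psi(K)$ be the smaller of the numbers of single men and single women in $K$. Equivalently, $\psi(K)$ is half of the number of singles minus $|\sigma(K)|/2$. Consider
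$$\Psi=\sum_K\psi(K)\log_2|K|.$$
It is nonnegative, and initially at most $\gamma'N\log_2N=\gamma N$.

After a split, but before any resident becomes a guest,
$$\psi(S)+\psi(S')=\psi(K)-\tfrac12\big(|\sigma(S)|+|\sigma(S')|-|\sigma(K)|\big)=\psi(K)-q.$$
Removing $q$ residents from $S$ creates at most $q$ new singles there. It increases $\psi(S)$ by at most $q$ and leaves $\psi(S')$ unchanged. Since $\log_2|S|\le\log_2|K|-1$, the whole operation lowers $\Psi$ by at least $q$.

Hence at most $\gamma N$ users become guests by time $T$. All other users receive exactly the simulated output, and Theorem 1 bounds their cost by $10^4\Delta\ln^2N/\gamma'^2$. □

### A.7 Proof of Theorem 4

The sources use only two rows at distance 1, denoted by 0 and 1. Two users are *separated* once their served histories differ.

**Step 1: revealing a matching.** Suppose that after a fixed number $t$ of rounds, the source has a perfect matching $\mathcal M$ of men to women with
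$$\sum_{\{u,v\}\in\mathcal M}D_t(u,v)\le N\Delta. \tag{8}$$
With feedback, $\mathcal M$ may depend on the outputs so far. Without feedback, it is fixed. Let $s$ be the number of its pairs that are separated at time $t$. We claim that
$$\mathbb E\,s\le3\gamma n. \tag{9}$$

Choose an integer $W>NR/\gamma$. For each pair in turn, append $W$ rounds in which that pair has row 1 and everyone else has row 0. The resulting source is repairable: give each woman her partner's history and use (8).

By Markov's inequality, the algorithm's total cost is less than $W$ with probability at least $1-\gamma$. On this event, users from different pairs end up separated, because their input histories are at distance at least $2W$. The best predictor then errs only on one member of each unseparated pair, so $BER\le1/2-s/N$.

On every run, $BER\le1/2$ and $s/N\le1/2$. Thus $\gamma\ge\mathbb E[1/2-BER]\ge\mathbb E\,s/N-\gamma/2$, which is (9).

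**Step 2: the line.** Place one man and one woman at each of the sites $1,\dots,n$. They receive the same inputs until a matching is revealed. Initially all sites are *live*.

The *cells* of level $j$ are the $2^j$ consecutive intervals of $B_j=n2^{-j}$ sites. Fix an integer $\lambda\ge1$. In stage $j=1,\dots,L$, the source plays $\lambda$ rounds for each cell of level $j-1$. In those rounds, all live sites to the right of that cell's midpoint have row 1, and all other sites have row 0.

After stage $j$, each boundary between level-$j$ cells has been used for exactly $\lambda$ rounds. Live sites in equal or adjacent level-$j$ cells are therefore at distance at most $\lambda$.

Consider $m$ men whose sites are live during stage $j$ and pairwise at least $h$ apart, where $1\le h\le B_j$. If they are served identically during this stage, their total cost in it is at least
$$\frac\lambda3\Big(\frac{m^2h}{4B_j}-m\Big). \tag{10}$$
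To see this, we may assume that (10) is positive, so that $m\ge2$. Order the men and pair the $i$th with the $(i+\lceil m/2\rceil)$th. This gives $\lfloor m/2\rfloor\ge m/3$ disjoint pairs, each at least $mh/2$ sites apart. The midpoints used in stage $j$ are spaced $2B_j$ apart. By the triangle inequality, each pair pays at least $\lambda(mh/(4B_j)-1)$.

Let $J=\{j:L/2<j\le L\}$, so that $|J|\ge L/2$.

**Step 3: proof of (a).** Put $s_0=\lceil6\gamma n\rceil\le7\gamma n$ and $\lambda=\lfloor\Delta/(7\gamma)\rfloor\ge\Delta/(14\gamma)$.

After each stage $j$, the source looks for two live sites, in equal or adjacent level-$j$ cells, whose men are separated. It *retires* them as a couple, so that they are no longer live. It repeats this until no such sites remain or $s_0$ couples have been retired in total. Retired sites have row 0 in all later stages, so the distance within a couple remains at most $\lambda$.

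After stage $L$, match the man and woman at each live site. Within each couple, pick one woman. She is separated from at least one of the two men; match her to him, and match the remaining two users. The total distance is at most $2s_0\lambda\le N\Delta$, so (8) holds.

Every couple contributes a separated pair. By (9), with probability at least $1/2$ fewer than $s_0$ couples are retired. Fix such a run. Fewer than $12\gamma n$ sites are retired, and after every stage the search ended because no eligible sites remained.

Let $V_j$ be the set of sites still live after the retirements of stage $j$, with $V_0$ the set of all sites. A level-$j$ cell is *dead* if it misses $V_j$. Children of dead cells are dead. Let $a_j$ count the dead level-$j$ cells whose parents are not dead. Over all levels, these cells are disjoint and consist of retired sites, so
$$\sum_ja_j2^{-j}\le12\gamma.$$

Let $q_j$ be the number of maximal intervals formed by the level-$j$ cells that are not dead. The dead cells form a union of $a_1+\dots+a_j$ intervals, so $q_j\le1+a_1+\dots+a_j$. Consequently
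$$\sum_{j\in J}q_j2^{-j}\le2n^{-1/2}+24\gamma\le26\gamma. \tag{11}$$

Within each of these $q_j$ intervals, the men at sites of $V_j$ have identical served histories through stage $j$; otherwise another couple could have been retired. Apply (10) with $h=1$ to each interval. Since $n/2\le|V_j|\le n$, the Cauchy–Schwarz inequality shows that stage $j$ costs at least
$$\frac\lambda3\Big(\frac{n^2}{16B_jq_j}-n\Big)=\frac{\lambda n}3\Big(\frac{2^j}{16q_j}-1\Big).$$

By (11) and Cauchy–Schwarz again, $\sum_{j\in J}2^j/q_j\ge|J|^2/(26\gamma)$. As $\gamma\le10^{-3}$, the total cost is at least
$$\frac{\lambda n}3\Big(\frac{|J|^2}{416\gamma}-|J|\Big)\ge\frac{\lambda n|J|^2}{2496\gamma}.$$
This happens with probability at least $1/2$. Dividing by $N$ gives $R=\Omega(\Delta L^2/\gamma^2)$.

**Step 4: proof of (b).** Retire no sites, and put $\lambda=\lfloor\Delta\rfloor\ge\Delta/2$. Fix $j\in J$, and consider two matchings at the end of stage $j$. The first matches the users at each site. The second matches the man at site $i$ to the woman at site $i+B_j$ modulo $n$.

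The first has total distance zero. The second has total distance
$$\lambda(n-B_j)+\lambda B_j(2^j-1)\le N\Delta.$$
Either can be revealed after stage $j$ by a source without feedback. The algorithm's behavior up to that point does not depend on the continuation, so (9) holds for both.

If the men at $i$ and $i+B_j$ are separated, then one of them is separated from the woman at $i+B_j$. The expected number of such $i\le n-B_j$ is therefore at most $6\gamma n$. Cut the $B_j$ arithmetic progressions of difference $B_j$ at these places. This divides the men into $q$ identically served groups, where
$$\mathbb E\,q\le B_j+6\gamma n\le7\gamma n.$$

Apply (10) with $h=B_j$, followed by Cauchy–Schwarz and Jensen's inequality. The expected cost of stage $j$ is at least
$$\frac\lambda3\,\mathbb E\Big[\frac{n^2}{4q}-n\Big]\ge\frac{\lambda n}3\Big(\frac1{28\gamma}-1\Big).$$
The sequence consisting of all $L$ stages is itself repairable, at cost zero. Summing over $j\in J$ and dividing by $N$ gives $R=\Omega(\Delta L/\gamma)$. □
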